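# Descent and Polynomial Quasi-Newton Methods for Monotone Mixed Complementarity Problems of Bounded Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We measure the nonlinearity of a monotone mapping $F$ by an affine invariant number $\chi\ge1$, which equals one for affine mappings and does not require differentiability. We show that this number governs the cost of two quasi-Newton methods for the mixed complementarity problem.

The first method applies to every strongly monotone Lipschitz continuous $F$ and needs no problem constants. It uses one function value and one affine subproblem per iteration, and accepts a point only if the residual decreases in the norm of the current matrix. It reduces the residual by a factor $\delta$ in $O(n\log^2(n\kappa)+n\chi^4+\chi^2\log(1/\delta))$ iterations, where $\kappa$ is a common condition number for $F$ and the initial matrix. Its asymptotic convergence factor is at most $q=(1-\chi^{-2})^{1/2}$, and for $n\ge4$ no deterministic method using function values can guarantee a factor below $qn^{-10/n}$. If the Jacobian is Lipschitz continuous near the solution, convergence is Q-superlinear without strict complementarity.

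The second method is a smoothing method for Lipschitz continuous monotone $F$ on a bounded box, given a bound on the local nonlinearity. It takes $O(n^2)$ operations per iteration, and the number of iterations is polynomial in $n$, this bound, and the logarithm of the relative accuracy.

**Key words:** Mixed complementarity problem, quasi-Newton method, descent method, nonsmooth monotone mapping, complexity

## 1. Introduction

Consider a box $X=\prod_{i=1}^n[l_i,u_i]\subset R^n$, where $-\infty\le l_i<u_i\le\infty$, and a mapping $F:X\to R^n$. The mixed complementarity problem MCP($F$) asks for a point $x\in X$ with

$$0\in F(x)+N_X(x),\tag{1.1}$$

where $N_X$ is the normal cone. We study methods that use only values of $F$.

Li and Fukushima [15] applied a Broyden-like update [1] to a smoothed form of (1.1). For $P_0$ functions with Lipschitz continuous Jacobian, they proved global convergence under boundedness and nonsingularity assumptions. They also proved superlinear convergence at regular, strictly complementary solutions. They observed that their method lacks a descent property even for strongly monotone $F$, and asked for a descent quasi-Newton method with global and superlinear convergence.

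Superlinear convergence without strict complementarity is obtained in [14, 16, 21], and descent methods for symmetric equations in [10]. The closest global estimates are those of Jiang and Mokhtari [13], who treat monotone equations by online learning. With condition number $\kappa$, their linear convergence factor is $1-\Omega(1/\kappa)$. Their superlinear bound needs a Lipschitz continuous Jacobian and, in the worst case, takes on the order of $n\kappa^2$ iterations to give a constant factor per step. For smooth convex minimization, Gao, Chu, Ye and Udell [8] learn a preconditioner that is asymptotically as good as the best fixed one; see [23] for splitting methods. These last results use an objective or envelope function to measure progress, and (1.1) does not provide one.

Our starting point is the chord method [19; 7, Chapter 12], which repeatedly solves (1.1) with $F$ linearized by a fixed positive definite matrix. Its classical contraction constant $q$ can be small for a well chosen matrix, even if $F$ is nonsmooth and badly conditioned. We write $q=(1-\chi^{-2})^{1/2}$ and regard $\chi$ as the nonlinearity of $F$. For example, let

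$$F(x)=Mx+c+C^Th(Cx),\tag{1.2}$$

where $M$ is monotone and $h$ acts componentwise with slopes in $[1/2,2]$. Then $\chi\le5/4$ for all $M$ and $C$. The difficulty is that the good matrix is unknown and nonsymmetric, and so the norm in which it contracts is unknown too. We prove the following results.

1. For strongly monotone Lipschitz continuous $F$, a descent quasi-Newton method asymptotically attains the best contraction constant that any chord matrix has near the solution (Theorem 4.2). The condition number enters only an additive term $n\log^2(n\kappa)$ in the iteration count (Theorem 4.1).
2. For $n\ge4$, this convergence factor is worst-case optimal among deterministic methods using function values, up to a factor $n^{-10/n}$, which tends to one (Theorem 4.3).
3. If the Jacobian is also Lipschitz continuous near the solution, the same method converges Q-superlinearly (Theorem 4.4). This answers the question of [15] for strongly monotone Lipschitz continuous $F$, with descent measured in a variable norm and with affine complementarity subproblems.
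4. For Lipschitz continuous monotone $F$ on a bounded box, with known bounded local nonlinearity, a smoothing quasi-Newton method has polynomial complexity (Theorem 5.1). It needs no Jacobians, factorizations or complementarity subproblems.

For strongly monotone instances of (1.2), the first result gives $O(n\log^2(n\kappa)+n+\log(1/\delta))$ evaluations. The extragradient bound is $O(\kappa\log(1/\delta))$, and cutting plane bounds [12, 17] multiply $\log(1/\delta)$ by $n$. These bounds can be better than ours when $\chi$ is large.

The fourth result is related to those of Gondzio and Sobral [9], who alternate Newton and quasi-Newton steps in linear programming, and Vladu [22], who follows the central path of a strongly self-concordant barrier using only gradients. We need neither symmetry nor differentiability. This result does not improve the cutting plane bounds; it shows that secant updates alone give polynomial complexity. A polynomial smoothing Newton method for symmetric cone programming is given in [3].

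Section 2 introduces the measure of nonlinearity, and Section 3 studies a rank-one update. Sections 4 and 5 treat the descent method and the smoothing method, respectively.

For a square matrix $B$, we write $S_B=(B+B^T)/2$ and $K_B=(B-B^T)/2$. We call $B$ monotone if $S_B\succeq0$ and positive definite if $S_B\succ0$. In the latter case, $|s|_B=(s^TBs)^{1/2}$ and $|y|_B^*=(y^TS_B^{-1}y)^{1/2}$. The Euclidean norm is $\|\cdot\|$. A *secant pair* of $F$ on a set $Y$ is a pair $(x'-x,F(x')-F(x))$ with distinct $x,x'\in Y$.

## 2. A Measure of Nonlinearity and Its Properties

As is customary for monotone mappings, we equip pairs $z=(s,y)\in R^n\times R^n$ with the indefinite form

$$\langle z,z'\rangle=\tfrac12(s^Ty'+s'^Ty).$$

Orthogonality of pairs always refers to this form. Let $B$ be positive definite. The form is positive definite on the graph $W_B=\{(d,Bd)\}$ and negative definite on its orthogonal complement $\{(d,-B^Td)\}$. Put

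$$r=y-Bs,\qquad v=y+B^Ts.\tag{2.1}$$

The components of $z$ in these two subspaces are

$$z^+=(a,Ba),\quad z^-=(b,-B^Tb),\qquad a=\tfrac12S_B^{-1}v,\quad b=-\tfrac12S_B^{-1}r.$$

They define a Euclidean norm by

$$\|z\|_B^2=\langle z^+,z^+\rangle-\langle z^-,z^-\rangle=\tfrac12\left((|y-K_Bs|_B^*)^2+|s|_B^2\right),\tag{2.2}$$

and $|\langle z,z'\rangle|\le\|z\|_B\|z'\|_B$. If $s^Ty>0$, we define the *angle* $\theta=\theta(z,B)\ge0$ by any of the equivalent relations

$$\cosh2\theta=\frac{\|z\|_B^2}{s^Ty},\qquad\cosh^2\theta=\frac{\langle z^+,z^+\rangle}{s^Ty},\qquad\sinh\theta=\frac{|r|_B^*}{2\sqrt{s^Ty}}.\tag{2.3}$$

The angle vanishes exactly when $Bs=y$.

**Lemma 2.1** *Let $s^Ty>0$ and $t\ge0$. Then $\theta(z,B)\le t$ if and only if*

$$|y-(K_B+\cosh2t\;S_B)s|_B^*\le\sinh2t\;|s|_B.\tag{2.4}$$

*In that case, $e^{-2t}|s|_B^2\le s^Ty\le e^{2t}|s|_B^2$.*

**Proof** The difference of the squares of the two sides of (2.4) is $2\|z\|_B^2-2\cosh2t\;s^Ty$. By the Cauchy-Schwarz inequality, (2.4) implies $|s^Ty-\cosh2t\,|s|_B^2|\le\sinh2t\,|s|_B^2$. □

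**Definition 1** *Let $\chi\ge1$. A mapping $F$ has nonlinearity at most $\chi$ on $Y$ if there is a monotone matrix $A$, called a reference matrix, such that*

$$2d^T(y-K_As)-d^TAd+s^TAs\le2\chi\,s^Ty\tag{2.5}$$

*for all $d\in R^n$ and all secant pairs $(s,y)$ of $F$ on $Y$.*

If $A$ is positive definite, maximizing over $d$ shows that (2.5) means $s^Ty>0$ and $\cosh2\theta(z,A)\le\chi$.

**Proposition 2.1** *(i) Monotone affine mappings have nonlinearity at most one. If the difference quotients of a scalar function $h$ on $c^TY$ lie in $[a/t,at]$, with $a\ge0$ and $t\ge1$, then $x\mapsto h(c^Tx)c$ has nonlinearity at most $(t+1/t)/2$ on $Y$. Sums of mappings of nonlinearity at most $\chi$ have the same property.*

*(ii) Let $F$ be strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $L$ on a set with nonempty interior. Then its nonlinearity is at most $L/\mu$. Every reference matrix for a constant $\chi$ satisfies $\frac{\mu}{2\chi}I\preceq S_A\preceq2\chi LI$.*

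*(iii) If $A$ is positive definite, $\bar A=K_A+\chi S_A$ and $q=(1-\chi^{-2})^{1/2}$, then (2.5) is equivalent to*

$$|y-\bar As|_{\bar A}^*\le q\,|s|_{\bar A}.\tag{2.6}$$

**Proof** For (i), take as $A$ the linear part of the mapping or $acc^T$, respectively, and complete the square in $d$. The assertion on sums holds because (2.5) is linear in $(y,A)$.

For the first part of (ii), take $A=LI$. For the second part, the choices $d=0$ and $d=2\chi s$ give $s^TAs\le2\chi s^Ty$ and $s^Ty\le2\chi s^TAs$. Secant pairs exist in every direction $s$, so the bounds follow.

Part (iii) is Lemma 2.1 with $\cosh2t=\chi$. □

Inequality (2.6) is the classical condition under which the chord method with matrix $\bar A$ contracts by the factor $q$. Thus minimizing $\chi$ amounts to choosing the chord matrix with the best contraction constant.

We need two measures of the distance between positive definite matrices $B$ and $A$. Let $\{w_i\}$ and $\{m_j\}$ be orthonormal bases of $W_B$ and $W_A$, and let $C=(\langle w_i,m_j\rangle)$. Define

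$$T(B,A)=\sum_i\|w_i\|_A^2=2\|C\|_F^2-n,$$

$$\psi(B,A)=\log|\det C|=\log\frac{\det\frac12(A+B^T)}{\sqrt{\det S_A\det S_B}}.\tag{2.7}$$

Both are symmetric in $B$ and $A$, and independent of the bases. For symmetric matrices, $e^\psi$ is the excentricity of Dunagan and Harvey [6], also used in [22]. The joint use of a trace and a determinant is familiar from the analysis of the BFGS method [2].

**Lemma 2.2** *With $T=T(B,A)$ and $\psi=\psi(B,A)$, we have*

$$0\le\psi\le\tfrac n2\log(T/n),\qquad n\le T\le2ne^{2\psi},\qquad\|z\|_B^2\le3T\|z\|_A^2.$$

*Moreover, $(3T)^{-1}S_A\preceq S_B\preceq3TS_A$.*

**Proof** The matrix $CC^T$ represents on $W_B$ the quadratic form

$$\sum_j\langle z,m_j\rangle^2=\tfrac12\left(\|z\|_A^2+\langle z,z\rangle\right)\ge\langle z,z\rangle.\tag{2.8}$$

Hence the singular values of $C$ lie in $[1,e^\psi]$. This fact and the arithmetic-geometric mean inequality give the first two assertions. Next,

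$$\|z\|_B^2=2\sum_i\langle z,w_i\rangle^2-\langle z,z\rangle\le(2T+1)\|z\|_A^2.$$

The last assertion follows by taking $z=(0,y)$ and using the symmetry of $T$. □

**Lemma 2.3** *Let $A$ and $A'$ be positive definite. Suppose that for every $s\ne0$ there is a pair $(s,y)$ with $s^Ty>0$ whose angles with both matrices satisfy $\cosh2\theta\le\chi$. Then $\|\cdot\|_{A'}\le8\chi^2\|\cdot\|_A$, and for every positive definite $B$,*

$$\psi(B,A')\le\psi(B,A)+n\log(12\chi^2).$$

**Proof** Lemma 2.1 gives $S_A\preceq4\chi^2S_{A'}$. Write an arbitrary pair as $z=(s,y)+(0,y')$, with $(s,y)$ as in the hypothesis and $y=0$ if $s=0$. Both squared norms of $(s,y)$ are at most

$$\chi s^Ty\le2\chi^2|s|_A^2\le4\chi^2\|z\|_A^2.$$

Therefore

$$\|z\|_{A'}\le2\chi\|z\|_A+2\chi\|(0,y')\|_A\le\left(2\chi+2\chi(1+2\chi)\right)\|z\|_A\le8\chi^2\|z\|_A.$$

On $W_B$, the form (2.8) lies between $\frac12\|z\|_A^2$ and $\|z\|_A^2$. Comparing determinants proves the second assertion. □

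## 3. A Rank-One Update for Monotone Mappings

Let $B$ be positive definite, and let $z=(s,y)$ satisfy $s^Ty>0$ and have angle $\theta=\theta(z,B)$. For $0<\varphi\le\theta$, define

$$B_+=B+\frac{2\gamma\,rv^T}{v^TS_B^{-1}(v-\gamma r)},\qquad\gamma=\frac{\tanh\varphi}{\tanh\theta},\tag{3.1}$$

with $r$ and $v$ from (2.1). The denominator is positive because $|r|_B^*<|v|_B^*$. For $\varphi=0$, we set $B_+=B$.

For $\varphi=\theta$, (3.1) becomes $B_+=B+rv^T/(v^Ts)$, a rank-one secant update. The vector $v$ is the nonsymmetric counterpart of the one in Hoshino's update [11]. Smaller values of $\varphi$ give damped updates.

From now on we write $\zeta(t)=\log\cosh t$. This function is convex, with derivative $\tanh t$.

**Proposition 3.1** *The matrix $B_+$ is positive definite, and $|\cdot|_{B_+}^*\le e^\varphi|\cdot|_B^*$. If $A$ is positive definite and $\theta(z,A)\le\alpha$, then*

$$T(B_+,A)\le T(B,A)+\cosh2\alpha,\tag{3.2}$$

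$$\psi(B_+,A)\le\psi(B,A)+\zeta(\theta-\alpha-\varphi)-\zeta(\theta-\alpha).\tag{3.3}$$

**Proof** We may assume $\varphi>0$ and, by scaling, $s^Ty=1$. Put

$$\hat a=\frac{z^+}{\cosh\theta},\qquad\hat b=\frac{z^-}{\sinh\theta},\qquad w(t)=\cosh t\;\hat a+\sinh t\;\hat b.$$

Then $\langle w(t),w(t)\rangle=1$ and $w(\theta)=z$. The subspace $U=\{(d,Bd)\mid v^Td=0\}$ is the orthogonal complement of $\hat a$ in $W_B$, and it is contained in the graph of $B_+$. Formula (3.1) also gives

$$B_+(a+\gamma b)=B(a+\gamma b)+\gamma r=Ba-\gamma B^Tb.$$

So this graph contains $z^++\gamma z^-$, a positive multiple of $w(\varphi)$. It is therefore the orthogonal sum of $U$ and the line through $w(\varphi)$. In particular, $B_+$ is positive definite.

Let $Q$ be the linear map that sends $\hat a$ to $w(\varphi)$, sends $\hat b$ to $w'(\varphi)$, and fixes their orthogonal complement. It preserves the form and maps $W_B$ onto $W_{B_+}$, so $\|z'\|_{B_+}=\|Q^{-1}z'\|_B$. With respect to $\|\cdot\|_B$, it is self-adjoint, with eigenvalues in $\{1,e^{\pm\varphi}\}$. Taking $z'=(0,y')$ proves the norm estimate.

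To prove (3.2), note that

$$w(\varphi)=\frac{\sinh(\theta-\varphi)}{\sinh\theta}\,\hat a+\frac{\sinh\varphi}{\sinh\theta}\,z.$$

The coefficients are nonnegative and have sum at most one. Hence $\|w(\varphi)\|_A\le\max\{\|\hat a\|_A,\|z\|_A\}$. Since $T$ changes by $\|w(\varphi)\|_A^2-\|\hat a\|_A^2$, (3.2) follows.

To prove (3.3), choose $m\in W_A$ orthogonal to $U$, with $\langle m,m\rangle=1$ and $\langle m,\hat a\rangle\ge0$. This is possible because $\dim U=n-1$. The component of $m$ in $W_B$ is a multiple of $\hat a$, so $\langle m,\hat a\rangle^2-\langle m,\hat b\rangle^2\ge1$. Consequently,

$$\langle m,w(t)\rangle=c\cosh(t-\beta)$$

for some $c\ge1$ and some real $\beta$. The Cauchy-Schwarz inequality in $W_A$ gives $\langle m,z\rangle\le\cosh\alpha$, and thus $\beta\ge\theta-\alpha$.

Now take $m$ as the first basis vector of $W_A$. For $W_B$ and $W_{B_+}$, take $w(0)$ and $w(\varphi)$, respectively, followed by a common orthonormal basis of $U$. Expanding the two determinants in (2.7) along their first columns yields

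$$\psi(B_+,A)-\psi(B,A)=\zeta(\beta-\varphi)-\zeta(\beta).$$

The right-hand side is nonincreasing in $\beta$, which proves (3.3). □

By (3.3), an update brings $B$ closer to every reference matrix, provided that the remaining angle $\theta-\varphi$ is at least $\alpha$. The next algorithm estimates this threshold as it runs.

## 4. A Descent Quasi-Newton Method and Its Convergence

The method keeps a point $x_k\in X$, a residual $g_k\in F(x_k)+N_X(x_k)$, a matrix $B_k$ and a threshold $\tau_k$. The threshold controls both the damping of the step and the size of the update. We abbreviate $S_{B_k}$, $K_{B_k}$, $|\cdot|_{B_k}$ and $|\cdot|_{B_k}^*$ by $S_k$, $K_k$, $|\cdot|_k$ and $|\cdot|_k^*$.

**Algorithm 1 (Descent Quasi-Newton Method)**

**Step 0.** Choose $x_0\in X$ and a positive definite matrix $B_0$. Set $g_0:=F(x_0)$, $\tau_0:=0$ and $k:=0$.

**Step 1.** Set $\bar B_k:=K_k+\cosh2\tau_k\;S_k$. Find $s_k$ with $x_k+s_k\in X$ and

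$$0\in F(x_k)+\bar B_ks_k+N_X(x_k+s_k).\tag{4.1}$$

If $s_k=0$, stop.

**Step 2.** Set $y_k:=F(x_k+s_k)-F(x_k)$ and $\hat g_k:=y_k-\bar B_ks_k$.

**Step 3.** If $|\hat g_k|_k^*<|g_k|_k^*$, set $(x_{k+1},g_{k+1}):=(x_k+s_k,\hat g_k)$. Otherwise, set $(x_{k+1},g_{k+1}):=(x_k,g_k)$.

**Step 4.** Set $\theta_k:=\theta((s_k,y_k),B_k)$. Obtain $B_{k+1}$ from (3.1) with

$$\varphi_k:=\frac n{n+1}\max\{\theta_k-\tau_k,0\}.$$

**Step 5.** Set $\eta_k:=1/\sqrt{n(k+1)}$ and $\tau_{k+1}:=\max\{\tau_k+\varphi_k/n-\eta_k,0\}$. Increase $k$ by one and return to Step 1.

**Remark** (i) Problem (4.1) is an affine MCP with a positive definite matrix, so it has a unique solution. It gives $\hat g_k\in F(x_k+s_k)+N_X(x_k+s_k)$. If $s_k=0$, then $x_k$ solves MCP($F$).

(ii) The norm in Step 3 varies with $k$, as in Deuflhard's natural monotonicity test [4]. The Euclidean norm of $g_k$ need not decrease at every iteration.

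**Assumption A** The mapping $F$ is strongly monotone with modulus $\mu>0$ and Lipschitz continuous with constant $L$ on $X$. The constants are chosen so that also $S_0\succeq\mu I$ and $\|B_0\|\le L$.

Under this assumption, MCP($F$) has a unique solution $x^*$, and $\|x_k-x^*\|\le\|g_k\|/\mu$. Put $\kappa=L/\mu$. Let $F$ have nonlinearity at most $\chi$ on $X$, with reference matrix $A$. By Proposition 2.1, we may assume $\chi\le\kappa$, and $A$ is positive definite. Write

$$\chi=\cosh2\alpha,\qquad q=\tanh2\alpha,\qquad\Lambda_k=\log\left(2^{15}\kappa^9(n+k)\right),$$

where $\alpha\ge0$. The algorithm uses none of these quantities. We suppose that it does not stop.

**Lemma 4.1** *Under Assumption A, we have $\cosh2\tau_k\,|s_k|_k\le|g_k|_k^*$ and*

$$|\hat g_k|_k^*\le\left(e^{2\max\{\theta_k,\tau_k\}}-\cosh2\tau_k\right)|s_k|_k,\tag{4.2}$$

$$|g_{k+1}|_{k+1}^*\le e^{\varphi_k}\left(\tanh2\tau_k+10\varphi_k\right)|g_k|_k^*.\tag{4.3}$$

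**Proof** Monotonicity of $N_X$ gives $s_k^T(\bar B_ks_k+g_k)\le0$, which implies the first inequality. Inequality (4.2) follows from (2.4) with $t=\max\{\theta_k,\tau_k\}$ and the triangle inequality.

Let $d=\max\{\theta_k-\tau_k,0\}$, so that $d\le2\varphi_k$. By Step 3,

$$\frac{|g_{k+1}|_k^*}{|g_k|_k^*}\le\min\left\{1,\ \tanh2\tau_k+2(e^{2d}-1)\right\}\le\tanh2\tau_k+5d,$$

because $2(e^{2d}-1)\le5d$ for $0\le d\le1/5$. Proposition 3.1 now gives (4.3). □

Define the potential

$$V_k=\psi(B_k,A)+n\,\zeta(\tau_k-\alpha)\ge0.$$

**Lemma 4.2** *Under Assumption A, we have for all $j\le k$*

$$\tau_j\le\Lambda_k/2,\qquad V_j\le n\Lambda_k,\qquad\mu e^{-\Lambda_k}I\preceq S_j\preceq Le^{\Lambda_k}I.$$

**Proof** By (2.2), every secant pair $z$ satisfies

$$\cosh2\theta(z,B_0)\le\frac{4L^2/\mu+L}{2\mu}\le3\kappa^2.$$

Lemma 2.3 then gives $T(B_0,A)\le72^2\kappa^8n$. By (3.2), we have $6\chi T(B_j,A)\le e^{\Lambda_k}$ for $j\le k$.

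Lemma 2.2 and Proposition 2.1 (ii) now give the bounds on $S_j$. Lemma 2.2 also gives $\psi(B_j,A)\le n\Lambda_k/2$ and

$$e^{2\theta_j}\le2\cosh2\theta_j\le6\chi T(B_j,A)\le e^{\Lambda_k}.$$

Since $\tau_{j+1}\le\max\{\tau_j,\theta_j\}$, we obtain $\tau_j\le\Lambda_k/2$. Finally, $\alpha\le\Lambda_k/2$, so $\zeta(\tau_j-\alpha)\le|\tau_j-\alpha|\le\Lambda_k/2$. □

The next lemma is the main step. It shows that the threshold is on average no worse than $\alpha$, while the total size of the updates grows sublinearly.

**Lemma 4.3** *Under Assumption A, we have for every $k\ge1$*

$$\sum_{j<k}\varphi_j\le\tfrac12n\Lambda_k+2\sqrt{nk},\qquad\sum_{j<k}\tanh2\tau_j\le kq+\frac{2\Lambda_k\sqrt{nk}}{\chi^2}.\tag{4.4}$$

**Proof** Step 5 gives $\varphi_j\le n(\tau_{j+1}-\tau_j+\eta_j)$. Summation proves the first inequality.

For the second, we first show that

$$V_{j+1}\le V_j-n\eta_j\tanh(\tau_{j+1}-\alpha).\tag{4.5}$$

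Let $\tau_j'=\tau_j+\varphi_j/n$. If $\varphi_j>0$, then $\theta_j=\tau_j'+\varphi_j$. Therefore (3.3) and the convexity of $\zeta$ give, in all cases,

$$\psi(B_{j+1},A)-\psi(B_j,A)\le-\varphi_j\tanh(\tau_j'-\alpha),$$

$$n\zeta(\tau_j'-\alpha)-n\zeta(\tau_j-\alpha)\le\varphi_j\tanh(\tau_j'-\alpha).$$

The right-hand sides cancel. Convexity also gives

$$\zeta(\tau_{j+1}-\alpha)-\zeta(\tau_j'-\alpha)\le(\tau_{j+1}-\tau_j')\tanh(\tau_{j+1}-\alpha)\le-\eta_j\tanh(\tau_{j+1}-\alpha).$$

The last step is an equality if $\tau_{j+1}>0$. If $\tau_{j+1}=0$, it follows from $\tau_j'\le\eta_j$. This proves (4.5).

Divide (4.5) by $n\eta_j$ and sum by parts. Since $1/\eta_j$ increases, $0\le V_j\le n\Lambda_k$, and $\tau_0\le\tau_k$, we get

$$\sum_{j<k}\tanh(\tau_j-\alpha)\le\sum_{j<k}\tanh(\tau_{j+1}-\alpha)\le\frac{\Lambda_k}{\eta_{k-1}}=\Lambda_k\sqrt{nk}.$$

Finally,

$$\tanh2\tau-q=\frac{1+\cosh(2\tau-2\alpha)}{\cosh2\tau\,\cosh2\alpha}\,\tanh(\tau-\alpha).$$

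The fraction is nonincreasing for $\tau\ge0$ and equals $2/\chi^2$ at $\tau=\alpha$. Hence $\tanh2\tau\le q+2\chi^{-2}\tanh(\tau-\alpha)$ for all $\tau\ge0$, and (4.4) follows. □

**Theorem 4.1** *Let Assumption A hold, and let $F$ have nonlinearity at most $\chi\le\kappa$ on $X$. If $k\ge n\Lambda_k^2$ and $\omega=\sqrt{n/k}$, then Algorithm 1 satisfies*

$$\|g_k\|\le e^{\Lambda_k}\left[e^{3\omega}\left(q+25\omega+\frac{2\Lambda_k\omega}{\chi^2}\right)\right]^k\|g_0\|.\tag{4.6}$$

*In particular,*

$$\|g_k\|\le e^{-k/(8\chi^2)}\|g_0\|\qquad\text{whenever}\quad k\ge n\left(\max\{16\Lambda_k,224\chi^2\}\right)^2.\tag{4.7}$$

*Thus, for $0<\delta<1$, we have $\|g_k\|\le\delta\|g_0\|$ after*

$$O\left(n\log^2(n\kappa)+n\chi^4+\chi^2\log(1/\delta)\right)$$

*evaluations of $F$, with an absolute implied constant.*

**Proof** For $k\ge n\Lambda_k^2$, Lemma 4.3 gives $\sum_{j<k}\varphi_j\le\frac52k\omega$. Multiply the inequalities (4.3), and apply the arithmetic-geometric mean inequality and (4.4). This bounds $|g_k|_k^*/|g_0|_0^*$ by the $k$th power of the bracket in (4.6). By Lemma 4.2, passing to Euclidean norms costs a factor of at most $(\kappa e^{\Lambda_k})^{1/2}\le e^{\Lambda_k}$.

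Now use $\log t\le t-1$ and $1-q\ge1/(2\chi^2)$. Under the condition in (4.7), the logarithm of the bracket is at most

$$-\frac1{2\chi^2}+28\omega+\frac{2\Lambda_k\omega}{\chi^2}\le-\frac1{4\chi^2}.$$

The same condition gives $\Lambda_k\le k/(8\chi^2)$, which proves (4.7). The last assertion follows because $\Lambda_k$ grows logarithmically in $k$. □

The asymptotic rate depends only on the nonlinearity near the solution. Let $q^*$ be the infimum of the numbers $q'<1$ with the following property: for some positive definite $\bar A$, inequality (2.6) holds with constant $q'$ for all secant pairs on some neighborhood of $x^*$ in $X$.

**Theorem 4.2** *Let Assumption A hold. Then*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le q^*,$$

*and the same bound holds for the trial points $x_k+s_k$. In particular, convergence is R-superlinear if $F$ is strictly differentiable at $x^*$.*

**Proof** By Lemmas 4.1 and 4.2, $\|s_k\|\le e^{\Lambda_k}\|g_k\|/\mu$. So Theorem 4.1 shows that $x_k$ and $x_k+s_k$ tend to $x^*$.

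Fix $\alpha'$ with $\tanh2\alpha'>q^*$. By Proposition 2.1 (iii), there are a positive definite $A'$ and an index $k_0$ such that $\theta((s_j,y_j),A')\le\alpha'$ for $j\ge k_0$. For those $j$, inequality (4.5) holds with $(A',\alpha')$ in place of $(A,\alpha)$.

By (3.2), $T(B_j,A')=O(j)$. Lemmas 2.2 and 4.2 therefore bound the new potential by $O(\log j)$. The summation in Lemma 4.3, started at $k_0$, gives

$$\sum_{j<k}\tanh2\tau_j\le k\tanh2\alpha'+O(\sqrt k\log k).$$

Since $\sum_{j<k}\varphi_j=O(\sqrt k)$, multiplying the inequalities (4.3) yields $\limsup\|g_k\|^{1/k}\le\tanh2\alpha'$. Both bounds follow.

Under strict differentiability, the choice $\bar A=F'(x^*)$ shows that $q^*=0$. □

We next show that this rate is almost best possible. The chain in the proof is standard when the number of evaluations is at most proportional to the dimension; see [20]. We nest such chains to obtain an asymptotic statement in fixed dimension. Related lower bounds for nonexpansive mappings appear in [5].

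**Theorem 4.3** *Let $n\ge4$, $\chi>1$ and $q=(1-\chi^{-2})^{1/2}$. For every deterministic method that accesses $F$ only through its values, there is a strongly monotone Lipschitz continuous $F$ of nonlinearity at most $\chi$ on $X=R^n$ such that the successive evaluation points $\xi_k$ satisfy*

$$\liminf_{k\to\infty}\|\xi_k-x^*\|^{1/k}\ge q\,n^{-10/n}.$$

**Proof** We construct $F(x)=x-\Gamma(x)$, where $\Gamma$ has Lipschitz constant $q$. Then (2.6) holds with $\bar A=I$. Put

$$N=\lfloor n/2\rfloor,\qquad p=q(1-2/n),\qquad a=\frac q{2n^{3/2}}.$$

Set $\Gamma=0$ outside the open unit ball. For $j=1,\ldots,N$, after $\xi_j$ is chosen, take a unit vector $e_j$ orthogonal, in the Euclidean sense, to $\xi_1,\ldots,\xi_j,e_1,\ldots,e_{j-1}$. For $\|x\|\le1$, let $\Gamma_1(x)$ be the projection of

$$ae_1+p\sum_{i<N}(e_i^Tx)e_{i+1}$$

onto the ball about the origin of radius $(q/n)(1-\|x\|)$. The value $\Gamma_1(\xi_j)$ depends only on $e_1,\ldots,e_j$, so we can use it to answer the $j$th evaluation when $\|\xi_j\|\le1$.

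The mapping $\Gamma_1$ vanishes on the unit sphere and has Lipschitz constant $p+q/n=q(1-1/n)$. The point $\bar x=a\sum_{i\le N}p^{i-1}e_i$ has norm at most $q/(2n)$, so the projection is inactive there and $\Gamma_1(\bar x)=\bar x$. Each of $\xi_1,\ldots,\xi_N$ is orthogonal to $e_N$, and hence has distance at least $R=ap^{N-1}$ from $\bar x$.

Let $\pi$ be the radial map about $\bar x$ that collapses the ball of radius $\varrho=R/n$ to $\bar x$, is the identity beyond radius $R$, and is affine in the radius in between. Its Lipschitz constant is $(1-1/n)^{-1}$. Define $\Gamma=\Gamma_1\circ\pi$ on the unit ball, except in the open ball of radius $\varrho$ about $\bar x$. This definition agrees with all answers given, has Lipschitz constant $q$, and takes the constant value $\bar x$ on the inner sphere.

We can therefore repeat the construction in the inner ball, after translation and scaling, for the next $N$ evaluations, and so on. The balls shrink to a point $x^*$, and each is mapped into itself. With $\Gamma(x^*)=x^*$, the resulting mapping is continuous and has Lipschitz constant $q$.

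The evaluation points of the $m$th round have distance at least $\varrho^m$ from $x^*$. Since $(1-2/n)^{N-1}\ge1/e$,

$$\varrho\ge\frac{q^N}{2en^{5/2}}\ge q^Nn^{-4}.$$

The assertion follows from $N\ge2n/5$. □

Finally, we consider the smooth case.

**Assumption B** There are a matrix $J$ and a constant $H$ such that, for all $x,x'\in X$ near $x^*$,

$$\|F(x')-F(x)-J(x'-x)\|\le H\max\{\|x-x^*\|,\|x'-x^*\|\}\,\|x'-x\|.$$

This holds if $F$ has a Lipschitz continuous Jacobian near $x^*$. It places no condition on the active constraints.

**Theorem 4.4** *Let Assumptions A and B hold. Then Algorithm 1 accepts every trial point from some iteration on, and $\{x_k\}$ converges to $x^*$ Q-superlinearly.*

**Proof** The assumptions imply $S_J\succeq\mu I$. Let $\alpha_k=\theta((s_k,y_k),J)$. By (2.3),

$$\sinh\alpha_k\le\frac{\|y_k-Js_k\|}{2\mu\|s_k\|}.$$

Theorem 4.2 and Assumption B therefore give $\sum\alpha_k<\infty$. Put

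$$\tilde V_k=\psi(B_k,J)+n\zeta(\tau_k),\qquad E_k=\zeta(\tau_k'+\varphi_k)-\zeta(\tau_k')-\varphi_k\tanh\tau_k'\ge0,$$

with $\tau_k'$ as in Lemma 4.3. Since $\zeta$ has Lipschitz constant one, (3.3) and the convexity estimates used for (4.5) give

$$\tilde V_{k+1}\le\tilde V_k-E_k-n\eta_k\tanh\tau_{k+1}+2\alpha_k.$$

Hence $\tilde V_k$ is bounded, $\sum E_k<\infty$, and $\sum\eta_k\tanh\tau_{k+1}<\infty$. In particular, $\tau_k'$ is bounded, and Lemma 2.2 shows that $S_k$ and $S_k^{-1}$ are bounded. Since $\zeta$ is strictly convex, $E_k\to0$ forces $\varphi_k\to0$.

We claim that $\tau_k\to0$. We have $\tau_{j+1}\ge\tau_j-\eta_j$, $\eta_j\to0$ and $\sum\eta_j=\infty$. Thus, if $\tau_k\ge2t>0$ and $k$ is large, then

$$\sum_{j\ge k}\eta_j\tanh\tau_{j+1}\ge\tfrac t2\tanh t.$$

For each fixed $t$, this can happen only finitely often, which proves the claim.

It follows that $\theta_k\le\tau_k+2\varphi_k\to0$. Lemma 4.1 now gives $|\hat g_k|_k^*=o(|s_k|_k)$ and $|s_k|_k\le|g_k|_k^*$. So the trial point is eventually always accepted, and

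$$\mu\|x_{k+1}-x^*\|\le\|\hat g_k\|=o(\|s_k\|)=o\left(\|x_{k+1}-x^*\|+\|x_k-x^*\|\right).$$

This proves Q-superlinear convergence. □

## 5. A Polynomial Smoothing Quasi-Newton Method

We now remove both the complementarity subproblems and the assumption of strong monotonicity. The box is assumed bounded, and is scaled to $X=[-1,1]^n$. For $x\in\operatorname{int}X$ and $\epsilon>0$, define

$$G^\epsilon(x)=F(x)+\epsilon\,b(x),\qquad b_i(x)=\frac1{1-x_i}-\frac1{1+x_i}.$$

For a single bound $x_i\ge0$, the corresponding equation is $x_iF_i(x)=\epsilon$ with $x_i>0$. This is the zero set of the Chen-Harker-Kanzow-Smale function used in [15], with parameter $2\sqrt\epsilon$.

We follow the zeros of $G^\epsilon$ by short steps, as in [18]. The idea of either taking a step or improving the matrix is taken from [6, 22].

Let $D(x)$ be the Jacobian of $b$. It is diagonal, with entries $D_i(x)=(1-x_i)^{-2}+(1+x_i)^{-2}\ge2$, and

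$$|b_i(x)|\le\sqrt{D_i(x)}\le|b_i(x)|+2.\tag{5.1}$$

Write $\|s\|_x=|s|_{D(x)}$, $\|y\|_x^*=|y|_{D(x)}^*$ and $\Omega(x)=\{\xi\mid\|\xi-x\|_x\le1/2\}$. If $\xi\in\Omega(x)$ and $t_i=|\xi_i-x_i|\sqrt{D_i(x)}$, then

$$(1+t_i)^{-2}\le D_i(\xi)/D_i(x)\le(1-t_i)^{-2}.\tag{5.2}$$

**Assumption C** The mapping $F$ is monotone and Lipschitz continuous with constant $L>0$ on $X$, and $\|F(0)\|\le L$. For each $x\in\operatorname{int}X$, it has nonlinearity at most $\chi$ on $\Omega(x)$, with a reference matrix that may depend on $x$. The constants $L$ and $\chi\ge3$ are known.

By Proposition 2.1 (i), the nonlinearity condition covers all monotone affine mappings and all mappings (1.2). With $\chi=5$, it also covers

$$F(x)=Mx+c+C^Th(C(x+e)),\qquad e=(1,\ldots,1)^T,$$

where $M$ is monotone, $C\ge0$, and the components of $h$ are scalar polynomials of degree at most four with nonnegative coefficients. Such mappings are common in traffic models.

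**Algorithm 2 (Smoothing Quasi-Newton Method)**

**Step 0.** Choose an accuracy $\delta\in(0,L]$. Let $\alpha\ge0$ satisfy $\cosh2\alpha=\chi$, and set

$$\tau:=\alpha+1,\quad\lambda:=\cosh2\tau,\quad\rho:=\tanh2\tau,\quad\sigma:=\frac1{120\lambda^2},\quad\Delta_i:=15\sigma\rho^{i/2}.$$

Set $x_0:=0$, $\epsilon_0:=L/\sigma$, $B:=B_0:=2\epsilon_0I$ and $j:=0$.

**Step 1.** If $2n\epsilon_j\le\delta$, stop with $x_j$. Otherwise, set $\epsilon_{j+1}:=\epsilon_j/(1+\sigma/\sqrt n)$ and $G:=G^{\epsilon_{j+1}}$.

**Step 2.** Set $\xi:=x_j$ and $i:=0$.

**Step 3.** If $\|G(\xi)\|_\xi^*\le\sigma\epsilon_{j+1}$, set $x_{j+1}:=\xi$, increase $j$ by one and go to Step 1.

**Step 4.** Set

$$d:=-(K_B+\lambda S_B)^{-1}G(\xi),\qquad s:=\min\{1,\Delta_i/\|d\|_{x_j}\}\,d,\qquad y:=G(\xi+s)-G(\xi).$$

**Step 5.** If $\theta((s,y),B)>\tau$, update $B$ by (3.1) with $\varphi=1/2$ and go to Step 4.

**Step 6.** If $s=d$, set $\xi:=\xi+s$, increase $i$ by one and go to Step 3. Otherwise, go to Step 2.

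**Remark** (i) An *iteration* is one execution of Step 4, with the tests and update that follow it. A *stage* is the work done for one value of $j$. A *run* begins at each execution of Step 2.

(ii) An iteration uses one new value of $F$. It takes $O(n^2)$ operations, because $S_B$ and $K_B+\lambda S_B$ change by rank at most two and their inverses can be updated.

(iii) Since $\rho^2=1-\lambda^{-2}$, we have $\sum_i\Delta_i\le60\sigma\lambda^2=1/2$. So all points used in stage $j$ lie in $\Omega(x_j)$.

Fix a stage $j$ and write $\epsilon=\epsilon_{j+1}$. Steps 0 and 3 ensure $\|G^{\epsilon_j}(x_j)\|_{x_j}^*\le\sigma\epsilon_j$. Hence (5.1) gives

$$\|G(x_j)\|_{x_j}^*\le\sigma\epsilon_j+(\epsilon_j-\epsilon)\sqrt n\le3\sigma\epsilon.\tag{5.3}$$

Let $A_j$ be the sum of $\epsilon D(x_j)$ and the reference matrix of $F$ on $\Omega(x_j)$. By (5.2) and the proof of Proposition 2.1 (i), every secant pair of $G$ on $\Omega(x_j)$ satisfies

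$$\theta((s,y),A_j)\le\alpha,\qquad s^Ty\ge\tfrac49\epsilon\|s\|_{x_j}^2.\tag{5.4}$$

Put $\Lambda=\log(n\chi L/\delta)$. Since $\lambda\le e^2\chi$, there are $O(\sqrt n\Lambda/\sigma)=O(\chi^2\sqrt n\Lambda)$ stages.

**Lemma 5.1** *Under Assumption C, the total number of updates is $O(\chi^2n^{3/2}\Lambda\log\chi)$. It is $O(n\Lambda)$ if $F$ has nonlinearity at most $\chi$ on all of $X$.*

**Proof** By (3.3) and (5.4), each update in stage $j$ decreases $\psi(B,A_j)$ by at least $\frac12\tanh\frac12>\frac15$. As $\psi\ge0$, it suffices to bound its initial value and its increases between stages.

On $\Omega(0)$, the mapping $G^{\epsilon_1}$ has monotonicity modulus $2\epsilon_1$ and Lipschitz constant $9\epsilon_0$. The angles of its secant pairs with $B_0$ are therefore bounded by an absolute constant. Since $\psi(B_0,B_0)=0$, Lemma 2.3 gives $\psi(B_0,A_0)=O(n\log\chi)$.

The intersection $\Omega(x_j)\cap\Omega(x_{j+1})$ has nonempty interior. On it, both $A_j$ and $A_{j+1}$ are reference matrices for $G^{\epsilon_{j+1}}$ with constant $\chi$. Indeed, the slopes of the barrier term differ from the corresponding diagonal entries by a factor of at most $4(1+\sigma)\le5$, and $(5+1/5)/2\le\chi$. By Lemma 2.3, passing from $A_j$ to $A_{j+1}$ increases $\psi$ by at most $n\log(12\chi^2)$. This proves the first assertion.

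For the second, we can take $A_j=A+\epsilon_{j+1}D(x_j)$ with a fixed $A$. If $E$ is diagonal with positive entries $E_i$, then (2.7) gives

$$\frac{\partial\psi(B,A+E)}{\partial\log E_i}=E_i\left[(A+E+B^T)^{-1}\right]_{ii}-\tfrac12E_i\left[(S_A+E)^{-1}\right]_{ii}.$$

This derivative lies in $[-1/2,1]$. To see this, let $S_N\succeq E$ and let $w$ be the $i$th column of $N^{-1}$. Then $w_i=w^TNw\ge E_iw_i^2$, so $0\le E_iw_i\le1$.

Next, (5.2) and Step 3 give $\|G(x_{j+1})\|_{x_j}^*\le2\sigma\epsilon$. Together with (5.3) and (5.4), this yields $\|x_{j+1}-x_j\|_{x_j}\le12\sigma$. By (5.2), the absolute changes of the numbers $\log E_i$ between consecutive stages therefore sum to at most $48\sigma\sqrt n+\sigma\sqrt n$. Over all stages, $\psi$ increases by $O(n\Lambda)$. □

**Lemma 5.2** *Under Assumption C, a run with $p$ updates has $O(\chi^2p)$ iterations if it ends in Step 6, and $O(\chi^2(p+\Lambda))$ iterations otherwise.*

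**Proof** Suppose that no update is made in Step 5. Then Lemma 2.1 and (5.4) give

$$\epsilon\|d\|_{x_j}^2\le5\lambda|d|_B^2.\tag{5.5}$$

If $i=0$, then also $\lambda|d|_B^2=-d^TG(x_j)\le3\sigma\epsilon\|d\|_{x_j}$. It follows that

$$\|d\|_{x_j}\le15\sigma=\Delta_0,\qquad\lambda|d|_B\le\beta:=15\sigma\sqrt{\lambda\epsilon/5}.$$

In particular, a run cannot end in Step 6 with $i=0$.

By (2.4), an accepted step gives $|G(\xi+d)|_B^*\le\rho\lambda|d|_B$. We always have $\lambda|d|_B\le|G(\xi)|_B^*$, and an update multiplies the latter norm by at most $e^{1/2}$. Hence, after $i\ge1$ accepted steps of the run,

$$|G(\xi)|_B^*\le e^{p/2}\rho^i\beta.\tag{5.6}$$

If the run ends in Step 6, then (5.5) and (5.6) give

$$15\sigma\rho^{i/2}<\|d\|_{x_j}\le15\sigma e^{p/2}\rho^i.$$

Since $\log(1/\rho)\ge1/(2\lambda^2)$, we obtain $1\le i<2\lambda^2p$. The run has $i+p+1=O(\chi^2p)$ iterations.

For the other case, suppose that the test in Step 3 fails with $i\ge1$. Then

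$$\sigma\epsilon<\|G(\xi)\|\le\|S_B\|^{1/2}e^{p/2}\rho^i\beta,$$

and therefore

$$i\le\lambda^2\left(p+\log(45\lambda\|S_B\|/\epsilon)\right).$$

It remains to show that $\|S_B\|/\epsilon\le e^{O(\Lambda)}$. Each component of $G^{\epsilon_j}(x_j)$ is at most $\sigma\epsilon_j$ times the corresponding $\sqrt{D_m(x_j)}$ in absolute value. With (5.1), this gives

$$\sqrt{D_m(x_j)}\le4+2L(1+\sqrt n)/\epsilon_j,\qquad m=1,\ldots,n.$$

Since $\epsilon_0/\epsilon\le e^{O(\Lambda)}$, the Lipschitz constant of $G$ on $\Omega(x_j)$ is at most $\epsilon e^{O(\Lambda)}$. Its monotonicity modulus is at least $2\epsilon$. So every pair $z$ used in an update has $\cosh2\theta(z,B_0)\le e^{O(\Lambda)}$. By (3.2) and Lemma 5.1, $T(B,B_0)\le e^{O(\Lambda)}$ throughout. Lemma 2.2 now gives the required bound. □

**Theorem 5.1** *Let Assumption C hold, and let $\Lambda=\log(n\chi L/\delta)$. Algorithm 2 stops at a point $x\in\operatorname{int}X$ with*

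$$\max_{x'\in X}F(x)^T(x-x')\le\delta$$

*after $O(\chi^4n^{3/2}\Lambda\log\chi+\chi^4\sqrt n\Lambda^2)$ iterations. If $F$ has nonlinearity at most $\chi$ on all of $X$, the number of iterations is*

$$O\left(\chi^2n\Lambda+\chi^4\sqrt n\Lambda^2\right).$$

*In particular, with $\chi=3$, it is $O(n\Lambda+\sqrt n\Lambda^2)$ for every monotone affine $F$.*

**Proof** Each stage has only one run that does not end in Step 6. The iteration bounds therefore follow by summing Lemma 5.2 over all runs and applying Lemma 5.1.

At the final point $x=x_j$, we have

$$|F_i(x)+\epsilon_jb_i(x)|\le\sigma\epsilon_j(|b_i(x)|+2).$$

Suppose $x_i\ge0$; the other case is symmetric. If $F_i(x)\ge0$, then $F_i(x)\le2\sigma\epsilon_j$. If $F_i(x)<0$, then $|F_i(x)|(1-x_i)\le(1+3\sigma)\epsilon_j$. In both cases, $F_i(x)(x_i-x_i')\le2\epsilon_j$ for all $x_i'\in[-1,1]$. Summing over $i$ and using $2n\epsilon_j\le\delta$ completes the proof. □

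## 6. Conclusion

For strongly monotone Lipschitz continuous problems, we obtained a descent quasi-Newton method that asymptotically attains the contraction constant of the best chord method. It needs neither derivatives nor problem constants, and conditioning affects its iteration count only through an additive term $n\log^2(n\kappa)$. Its convergence factor is optimal among deterministic methods using function values, up to a factor that tends to one with the dimension. For Lipschitz continuous monotone problems of known bounded local nonlinearity on bounded boxes, the same update gives a polynomial smoothing method with $O(n^2)$ operations per iteration.

The analysis relies on monotonicity and does not cover general $P_0$ functions. We do not know whether the term $n\chi^4$ in Theorem 4.1 can be made nearly independent of $\chi$. It is also open whether one method can combine the rate of Algorithm 1 with the cost per iteration of Algorithm 2.
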